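# Hierarchical Semi-Implicit Models Collapse to One Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical semi-implicit models, multistep consistency models and discretized diffusions all alternate deterministic maps with fresh Gaussian noise. We prove that, when capacity is measured by Lipschitz constants, the injected noise adds almost nothing. Let $S$ be the chain-rule Lipschitz bound of such a sampler on $\mathbb R^d$. For any number of steps and any noise schedule, its output is within total variation $d^{-10}$ of an $O(S)$-Lipschitz function of one Gaussian vector in $\mathbb R^{2d}$. A Gaussian vector in $\mathbb R^d$ suffices at a cost that is logarithmic in the last noise level. In particular, the contractive multistep sampler analyzed for continuous semi-implicit models is matched by a one-step generator with the same Lipschitz constant, up to a universal factor. We also deduce that every log-concave density with Poincaré constant $C_P$ is within total variation $d^{-10}$ of an $O(\sqrt{C_P\log d})$-Lipschitz image of the standard Gaussian on $\mathbb R^d$, and that this order is optimal.

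## 1 Introduction

A semi-implicit distribution mixes an explicit conditional layer over an implicit law (Yin & Zhou, 2018). Stacking Gaussian layers gives hierarchical semi-implicit models (Yu et al., 2023), and includes multistep consistency sampling (Song et al., 2023). The continuous semi-implicit model (CoSIM) of Yu et al. (2025) trains such a hierarchy by matching distributions only, so its maps need not follow any prescribed trajectory.

This freedom raises a basic question: which distributions can a stochastic hierarchy generate that a deterministic one-step generator cannot? Yu et al. (2025) give two arguments for the hierarchy. It injects new randomness at every step, and for Lipschitz networks its error bound decreases geometrically to a plateau. The second argument follows Lyu et al. (2024) and was extended by Spagnoletti et al. (2026). These analyses compare upper bounds for a given network. They do not compare the two model classes.

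Unrolling $K$ steps gives a Lipschitz function of $Kd$ Gaussian coordinates, whereas a one-step generator receives $d$. In general the missing coordinates cannot be supplied at bounded Lipschitz cost (Proposition 3.5). We show that for multistep samplers they can. The reason is that early noise reaches the output only through a $d$-dimensional state, which later noise blurs. We replace each noise vector by a smooth random function of one seed, with frequency matched to this blur.

The result describes the expressive power of Lipschitz hierarchies from both sides. It also turns multistep samplers into transport maps, which gives an optimal approximate form of Caffarelli's contraction theorem for all log-concave densities.

## 2 Background

We write $\gamma_m$ for the standard Gaussian law on $\mathbb R^m$, $G_\#\mu$ for a push-forward, and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The letter $C$ denotes a universal constant whose value may change.

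### 2.1 Multistep Samplers

A *sampler* starts from a fixed $X_0\in\mathbb R^d$ and computes
$$X_k=G_k(X_{k-1})+\sigma_k\xi_k\quad(1\le k\le K),\qquad X_{\rm out}=G_{K+1}(X_K).\tag{1}$$
The $\xi_k\sim\gamma_d$ are independent, $G_k:\mathbb R^d\to\mathbb R^d$ is $L_k$-Lipschitz, and $L_k,\sigma_k>0$. Define
$$w_k=\sigma_k\prod_{j=k+1}^{K+1}L_j,\qquad S^2=\sum_{k=1}^Kw_k^2,\qquad \ell=1+\log\frac{S^2}{w_K^2}.$$
By Cauchy–Schwarz, $X_{\rm out}$ is an $S$-Lipschitz function of $(\xi_1,\dots,\xi_K)$.

CoSIM is a sampler of this form. It starts from Gaussian noise and moves from time $t$ to time $s$ by $x_s=a(s)G_\phi(x_t,t)+\sigma(s)\xi$. In the variance preserving scheme, $a^2+\sigma^2=1$.

### 2.2 Lipschitz Generators and Transport Maps

**Push-forward models.** Salmona et al. (2022) and Tam & Dunson (2025) derive limitations of Lipschitz generators from isoperimetry and concentration. Those tools do not detect the latent dimension. Bailey & Telgarsky (2018) study the network size needed to increase the dimension of the noise. Dubrov & Ishai (2006) study a Boolean analogue of our question, namely reducing a sampler's randomness to about its output length.

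**Transport maps.** Caffarelli (2000) proved that a density $e^{-V}$ with $\nabla^2V\preceq\beta I$ has a $\sqrt{\beta/\kappa}$-Lipschitz transport onto any density $e^{-W}$ with $\nabla^2W\succeq\kappa I$. Extensions such as Kim & Milman (2012) and Gwóźdź (2026) also assume structure on the densities. Mikulincer & Shenfeld (2024) obtain further contractions by using Wiener measure, an infinite-dimensional source. Our theorem passes from many noise variables back to $d$ of them. It assumes nothing about the density, but it is approximate.

## 3 One-Step Collapse

### 3.1 The Collapse Theorem

**Theorem 3.1.** *For every sampler (1) and all integers $n\ge1$ and $m\ge d$, there is a map $G:\mathbb R^m\to\mathbb R^d$ such that*
$$\mathrm{TV}\big(G_\#\gamma_m,\ \mathrm{Law}(X_{\rm out})\big)\le(2d)^{-n}$$
*and*
$$\mathrm{Lip}(G)\le C^nS\cdot\begin{cases}\ell^{\,1/2+C/d},&m=d,\\[2pt] \sqrt{m/(m-d)},&m>d.\end{cases}$$

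The number of steps does not appear. For $m=2d$, the ratio $\mathrm{Lip}(G)/S$ is also bounded independently of the dimension and the schedule. The condition $m\ge d$ is necessary, since a Lipschitz image of a lower-dimensional space is Lebesgue null. The proof is in Appendix A.

The converse holds exactly.

**Proposition 3.2.** *Fix the numbers $L_k$ and $\sigma_k$. Every $S$-Lipschitz image $G_\#\gamma_d$ is the output law of a sampler with these parameters.*

Indeed, take $G_1=0$, $G_k(x)=L_kx$ for $2\le k\le K$, and $G_{K+1}(x)=G(L_{K+1}x/S)$. Thus, up to the factors in Theorem 3.1, the single number $S$ determines what a hierarchy can express.

### 3.2 Construction of the Generator

We turn the seed into a uniform point $\theta$ of the torus $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$. We then run the original sampler with $\xi_k=\Phi_k(\theta)$, where the $\Phi_k$ are smooth Gaussian fields, drawn once and frozen.

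Normalize $S=1$, and let $V_k=\sum_{j\ge k}w_j^2$ be the variance still to be injected. The output carries at most about $\frac d2\log(1/V_k)+O(d)$ nats about the noise before step $k$. A field of frequency $\sqrt\lambda$ supplies about $\lambda^{m/2}$ nearly independent values. This suggests taking $\lambda_k$ of order $V_k^{-d/m}$. The squared Lipschitz constant is then of order
$$\sum_kw_k^2V_k^{-d/m}\le\int_0^1v^{-d/m}\,dv,$$
which is finite for $m>d$ and diverges only logarithmically for $m=d$.

The proof combines several existing ideas:

- soft covering (Wyner, 1975; Han & Verdú, 1993) and second moments of occupation densities (Geman & Horowitz, 1980);
- truncation at every level, as in the generalized random energy model (Derrida, 1985);
- privacy amplification by iteration (Feldman et al., 2018) and hypercontractivity (Nelson, 1973);
- Lipschitz truncation by maximal functions (Acerbi & Fusco, 1984).

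### 3.3 Consequences for Multistep Methods

Proposition 3.8 of Yu et al. (2025) repeats one noise level, chosen so that each step contracts.

**Corollary 3.3.** *Run variance preserving CoSIM from $\gamma_d$ for any number of steps, with every intermediate time equal to $t_{\rm mid}$. Suppose that $G_\phi(\cdot,t)$ is $L$-Lipschitz, $L\ge1$, and $a(t_{\rm mid})L\le3/4$. Then the output law is within total variation $(2d)^{-n}$ of a $C^nL$-Lipschitz image of $\gamma_d$.*

Here $w_k\le L(3/4)^{K-k}$ and $w_K^2\ge7L^2/16$, so $S\le2L$ and $\ell\le3$. Whatever accuracy the extra steps achieve in this regime is therefore available in one step, after a constant increase in the Lipschitz budget.

We can also describe the targets that admit an exact contractive step. Following the distributional notion of Yu et al. (2025), call $T$ a *consistency function* for $\mu$ at level $\sigma$ if $T_\#(\mu*\mathcal N(0,\sigma^2I))=\mu$.

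**Corollary 3.4.** *If $\mu$ has a $\frac34$-Lipschitz consistency function at level $\sigma$, then $\mu$ is within total variation $(2d)^{-n}$ of a $C^n\sigma$-Lipschitz image of $\gamma_d$. Conversely, every $\frac34\sigma$-Lipschitz image of $\gamma_d$ has such a consistency function.*

Finally, the $d$-dimensional state in (1) is essential.

**Proposition 3.5.** *For every $L\ge1$ and all sufficiently large even $d$, there are $N$ and a 1-Lipschitz $F:\mathbb R^N\to\mathbb R^d$ such that $\mathrm{TV}(G_\#\gamma_m,F_\#\gamma_N)>1/2$ whenever $m\le Ld$ and $\mathrm{Lip}(G)\le L$.*

So Theorem 3.1 cannot follow from the Lipschitz constant of the unrolled sampler alone, nor from the log-Sobolev inequality it implies. Together, the two results show that one wide layer can generate laws that no sampler (1) with comparable $S$ can approach, whatever its depth. The proofs are in Appendices B.1 and B.2.

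## 4 Applications

### 4.1 Log-Concave Targets

Let $C_P$ be the least constant such that $\mathrm{Var}_\mu f\le C_P\int|\nabla f|^2d\mu$ for all Lipschitz $f$.

**Theorem 4.1.** *Let $\mu$ have a log-concave density on $\mathbb R^d$. For every integer $n\ge1$ there is $G:\mathbb R^d\to\mathbb R^d$ with*
$$\mathrm{TV}(G_\#\gamma_d,\mu)\le(2d)^{-n},\qquad \mathrm{Lip}(G)\le C^n\sqrt{C_P\log(2d)}.$$
*The order $\sqrt{\log d}$ is necessary, even with error $1/2$ and arbitrary latent dimension.*

For isotropic log-concave $\mu$, the Kannan–Lovász–Simonovits theorem gives $C_P\le C$ (see Bizeul et al., 2026), so the bound is $C^n\sqrt{\log(2d)}$. An exact Lipschitz map need not exist, because $\mu$ may have exponential tails.

For comparison, multiplying the density by $e^{-c|x|^2/\sqrt d}$ and applying Caffarelli's theorem gives order $d^{1/4}$ at constant error. Mikulincer & Shenfeld (2024, Theorem 1.4) obtain polylogarithmic bounds for an exact map, but only in expectation and from Wiener space.

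The proof, in Appendix B.3, shows that $O(\log d)$ exact consistency steps sample $\mu$, and then collapses them.

### 4.2 Non-Reversible Diffusions

**Corollary 4.2.** *Let $b:\mathbb R^d\to\mathbb R^d$ be Lipschitz, with $\langle b(x)-b(y),x-y\rangle\le-\kappa|x-y|^2$ for some $\kappa>0$. The invariant law of $dX=b(X)\,dt+\sqrt2\,dB$ is within total variation $(2d)^{-n}$ of a $C^n\kappa^{-1/2}$-Lipschitz image of $\gamma_{2d}$.*

For gradient drifts this follows from Caffarelli's theorem. In general the invariant density has no explicit form, and the bound does not depend on $\mathrm{Lip}(b)$. See Appendix B.4.

## 5 Conclusion

In Lipschitz terms, a hierarchy of Gaussian layers on $\mathbb R^d$ is about as expressive as one deterministic map with constant $S$. A substantial gain from depth requires $S$ to exceed the budget of a single step substantially, which contraction by a fixed factor rules out.

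**Limitations.** The results concern Lipschitz constants. They do not bound network size, evaluation cost or training difficulty. The constant $C$ is large and unoptimized, so constant-factor gains in practice are not excluded. We do not know whether the factor involving $\ell$ is needed when $m=d$, or whether the error can be made zero.

## References

Acerbi, E. and Fusco, N. Semicontinuity problems in the calculus of variations. *Arch. Ration. Mech. Anal.*, 1984.

Bailey, B. and Telgarsky, M. Size-noise tradeoffs in generative networks. *NeurIPS*, 2018.

Bizeul, P., Klartag, B., and Lehec, J. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.

Caffarelli, L. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.

Derrida, B. A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.*, 1985.

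Dubrov, B. and Ishai, Y. On the randomness complexity of efficient sampling. *STOC*, 2006.

Feldman, V., Mironov, I., Talwar, K., and Thakurta, A. Privacy amplification by iteration. *FOCS*, 2018.

Geman, D. and Horowitz, J. Occupation densities. *Ann. Probab.*, 1980.

Gwóźdź, M. Caffarelli estimates under Lipschitz perturbations. arXiv:2609.04052, 2026.

Han, T. S. and Verdú, S. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

Kim, Y.-H. and Milman, E. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.

Klartag, B. and Putterman, E. Spectral monotonicity under Gaussian convolution. arXiv:2107.09496, 2021.

Lyu, J., Chen, Z., and Feng, S. Sampling is as easy as keeping the consistency. *ICML*, 2024.

Mikulincer, D. and Shenfeld, Y. The Brownian transport map. *Probab. Theory Related Fields*, 2024.

Nelson, E. The free Markoff field. *J. Funct. Anal.*, 1973.

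Salmona, A., De Bortoli, V., Delon, J., and Desolneux, A. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.

Song, Y., Dhariwal, P., Chen, M., and Sutskever, I. Consistency models. *ICML*, 2023.

Spagnoletti, A. et al. Iterating consistency models: Stability, error bounds and noise schedules. arXiv:2610.03414, 2026.

Tam, E. and Dunson, D. On the statistical capacity of deep generative models. arXiv:2501.07763, 2025.

Wyner, A. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

Yin, M. and Zhou, M. Semi-implicit variational inference. *ICML*, 2018.

Yu, L. et al. Hierarchical semi-implicit variational inference with application to diffusion model acceleration. *NeurIPS*, 2023.

Yu, L., Zha, J., Yang, T., Xie, T., Zhang, X., Chan, S.-H. G., and Zhang, C. Continuous semi-implicit models. *ICML*, 2025.

## A Proof of Theorem 3.1

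### A.1 Reduction

Put $\varepsilon=(2d)^{-n}$. It suffices to reach error $22\varepsilon$, since we may then replace $n$ by $n+5$. By ignoring latent coordinates we may assume $m\le2d$. The case $K=1$ is trivial, so let $K\ge2$.

Multiply $X_k$ by $S^{-1}\prod_{j>k}L_j$. The maps between states become 1-Lipschitz, the noise levels become $\sigma_k=w_k/S$, and $X_{\rm out}$ is an $S$-Lipschitz function of $Y:=X_K$. It therefore suffices to approximate the law of $Y$ with $S=1$.

Let $V_k=\sum_{j\ge k}\sigma_j^2$ and $\sigma=\sigma_K$. Then $V_1=1$ and $V_K=\sigma^2=e^{1-\ell}$. By splitting noises into independent pieces separated by identity maps, we may assume
$$V_{k+1}\ge V_k/2\qquad(k<K).$$
This changes neither $V_K$ nor the law of $Y$.

Write $Y=W(\xi_{<K})+\sigma\xi_K$. Let $p$ be its density, and for $k<K$ let $p_k(\cdot|x)$ be its density given $X_k=x$. All these densities are positive. Finally, set
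$$d_1=d+\tfrac13(m-d),\qquad d_2=d+\tfrac23(m-d),\qquad\alpha=d_1/d_2,$$
$$B=C_1\big(nd+\mathbf 1_{\{m=d\}}\log\ell\big),$$
where $C_1$ is a sufficiently large universal constant. Note that $\log(1/\varepsilon)\le nd$.

### A.2 Information Carried by the State

The first lemma is a case of Feldman et al. (2018).

**Lemma A.1.** $\int p_k(y|x)^2/p_k(y|x')\,dy\le\exp(|x-x'|^2/V_{k+1})$.

*Proof.* Run $X$ from $X_k=x$ with noises $\xi_j$. Run $X'$ from $X'_k=x'$ with noises $\xi'_j=\xi_j+u_j$. Here $\sigma_ju_j$ is the projection of $G_j(X_{j-1})-G_j(X'_{j-1})$ onto the centered ball of radius $|x-x'|\sigma_j^2/V_{k+1}$. By induction,
$$|X_j-X'_j|\le|x-x'|V_{j+1}/V_{k+1},$$
so $X'_K=X_K$.

Given the past, $\xi'_j\sim\mathcal N(u_j,I)$. The density of $\xi'$ relative to the standard Gaussian thus has second moment at most $\exp(\sum_j\sup|u_j|^2)\le\exp(|x-x'|^2/V_{k+1})$. Apply data processing to the map that runs the sampler from $x'$. ∎

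Define $M_k(\xi_{\le k},y)=p_k(y|X_k)/p(y)$, and
$$I_k=B+\tfrac{d_1}2\log(1/V_{k+1})\qquad(1\le k<K).$$
Let $\mathcal A$ be the set of $(z,y)\in(\mathbb R^d)^{K-1}\times\mathbb R^d$ such that $M_k(z_{\le k},y)\le e^{I_k}$ for all $k<K$ and $|y-W(z)|^2\le\sigma^2B$.

**Lemma A.2.** $\mathbb P((\xi_{<K},Y)\in\mathcal A)\ge1-\varepsilon^2$.

*Proof.* Evaluate all $M_k$ at $y=Y$. For $j\ge0$ let $\mathcal K_j=\{k<K:2^{-j-1}<V_{k+1}\le2^{-j}\}$. Fix a nonempty group and $s>0$. Put $k=\max\mathcal K_j$, $v=V_{k+1}$ and $R=\sqrt d+\sqrt{2s}$, so that $R^2\le3(d+s)$.

Since $X_k$ is a 1-Lipschitz function of the noise, Gaussian concentration places it in the ball of radius $R$ about its mean with probability at least $1-e^{-s}$. Partition this ball into at most $(3/\sqrt v)^d$ cells of diameter at most $2R\sqrt v$.

For a cell $Q$ of positive probability,
$$p(y)\ge\mathbb P(X_k\in Q)\,\mathbb E[p_k(y|X_k)\mid X_k\in Q].$$
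Jensen's inequality and Lemma A.1 give $\mathbb E[M_k\mathbf 1_{X_k\in Q}]\le e^{4R^2}$. Summing over cells and using Markov's inequality,
$$\mathbb P(M_k>A)\le2e^{-s},\qquad A:=(3/\sqrt v)^de^{4R^2+s}.$$

Let $\mathbb Q$ be the law under which $Y$ and the noises are independent, with the same marginals. Under $\mathbb Q$, the sequence $(M_i)$ is a nonnegative martingale of mean one. Moreover, $M_k$ is the density of the true law of $(\xi_{\le k},Y)$ relative to $\mathbb Q$. By Doob's inequality,
$$\mathbb P\Big(\max_{i\le k}M_i>Ae^s,\ M_k\le A\Big)\le A\,\mathbb Q\Big(\max_{i\le k}M_i>Ae^s\Big)\le e^{-s}.$$
Thus, outside an event of probability $3e^{-s}$,
$$\log M_i\le\tfrac d2\log(1/V_{i+1})+14(d+s)\quad\text{for all }i\in\mathcal K_j.$$

If $m=d$, there are at most $2\ell$ nonempty groups, and we take $s=\log(12\ell/\varepsilon^2)$. If $m>d$, we take $s=\log(10(j+1)^2/\varepsilon^2)$ and use
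$$28\log(j+1)\le C+\tfrac16\,j\log2\le C+\tfrac{d_1-d}2\log(1/V_{i+1}).$$
In both cases the total failure probability is at most $\varepsilon^2/2$. Finally, $\mathbb P(|\xi_K|^2>B)\le\varepsilon^2/2$. ∎

### A.3 A Correlation Inequality

**Lemma A.3.** *Let $(Z_k,Z'_k)_{k\le N}$ be independent jointly Gaussian pairs of standard Gaussian vectors with cross-covariances $\rho_kI$, where $1\ge\rho_1\ge\dots\ge\rho_N\ge0$. Suppose that $f\ge0$, $\mathbb Ef(Z)\le1$, and $\mathbb E[f(Z)\mid Z_{\le k}]\le e^{I_k}$ for $1\le k\le N$. Then, with $I_0=0$,*
$$\mathbb Ef(Z)f(Z')\le\exp\Big(\sum_{k=1}^N\frac{2\rho_k}{1+\rho_k}(I_k-I_{k-1})\Big).$$

*Proof.* Let $P_k$ be the Ornstein–Uhlenbeck operator with correlation $\sqrt{\rho_k}$ in the $k$th block. The left side is $\|P_1\cdots P_Nf\|_2^2$. Nelson's theorem states that $\|P_kg\|_2\le\|g\|_{1+\rho_k}$. With Minkowski's inequality, it gives
$$\|P_1\cdots P_Nf\|_2\le\Big\|\,\|P_2\cdots P_Nf\|_{L^2(Z_{>1})}\Big\|_{L^{1+\rho_1}(Z_1)}.$$
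By induction, this is at most the mixed norm of $f$ with exponent $1+\rho_k$ in $Z_k$, with $Z_N$ integrated first.

Put $b_k=\rho_k/(1+\rho_k)$, $b_0=1$ and $b_{N+1}=0$. Write $f=\prod_{j=0}^Nf^{\,b_j-b_{j+1}}$ and apply Hölder's inequality in each block. For the $j$th factor, measure $f$ in $L^\infty$ in the blocks up to $j$ and in $L^1$ in the later blocks. This norm is at most $e^{I_j}$. The exponents match because
$$\sum_{j<k}(b_j-b_{j+1})=1-b_k=\frac1{1+\rho_k}.$$
The mixed norm is therefore at most $\exp(\sum_j(b_j-b_{j+1})I_j)$. Sum by parts and square. ∎

### A.4 Soft Covering

Integrals over $\mathbb T^m$ use the uniform probability measure. Let
$$q(h)=\frac1m\sum_{i=1}^m\cos h_i,\qquad t(h)=1-q(h).$$
We need two estimates:
$$\mathrm{vol}\{t\le x\}\le(3x)^{m/2},\qquad\int e^{mq^2/4}\le\sqrt2.\tag{2}$$
For the first, $t\ge2|h|^2/(\pi^2m)$ on $[-\pi,\pi]^m$, and a ball of radius $R$ has Lebesgue measure at most $(2\pi eR^2/m)^{m/2}$. For the second, integrate Hoeffding's bound $\int e^{uq}\le e^{u^2/(2m)}$ against $u\sim\mathcal N(0,m/2)$.

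Set
$$r=2n+1,\quad t_0=\tfrac13e^{-18B/d},\quad\Lambda=\frac2{t_0}\log\Big(\frac{48B}d(6r)^r\Big),\quad\lambda_k=\Lambda V_k^{-\alpha}.$$
Then $2r\le\Lambda\le e^{CB/d}$. Let $\Phi_1,\dots,\Phi_K:\mathbb T^m\to\mathbb R^d$ be independent centered stationary Gaussian fields. The coordinates of $\Phi_k$ are independent, with covariance
$$\rho_k(h)=q(h)^{2r}e^{-\lambda_kt(h)}.$$
This is the characteristic function of a simple random walk on $\mathbb Z^m$ after $2r+\mathrm{Poisson}(\lambda_k)$ steps. Hence the fields exist and have smooth paths.

For each $\theta$, we have $\Phi_k(\theta)\sim\gamma_d$. The matrix $\nabla\Phi_k(\theta)$ is independent of $\Phi_k(\theta)$, and its entries are independent with variance $(2r+\lambda_k)/m\le2\lambda_k/m$.

Let $g_\delta$ be the density of $\mathcal N(0,\delta^2I_d)$. For $0<\eta\le1/2$, define the random density
$$\nu^\eta(y)=\int g_{\sigma\eta}\Big(y-W(\Phi_{<K}(\theta))-\sigma\sqrt{1-\eta^2}\,\Phi_K(\theta)\Big)d\theta.$$

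**Lemma A.4.** *Let $\Gamma=(2d\ell/\varepsilon)^6$. If $m>d$, or if $m=d$ and $\eta\ge e^{-\Gamma}$, then $\mathbb E\,\mathrm{TV}(\nu^\eta,p)\le2\varepsilon$.*

*Proof.* Define $\tilde\nu\le\nu^\eta$ by inserting $\mathbf 1_{\mathcal A}(\Phi_{<K}(\theta),y)$ in the integral. By Lemma A.2, $\mathbb E\int\tilde\nu\ge1-\varepsilon^2$. We will show that
$$\mathbb E\int\tilde\nu^2/p\le1+\varepsilon^2.\tag{3}$$
This gives $\mathbb E\int(\tilde\nu-p)^2/p\le3\varepsilon^2$, and hence $\mathbb E\|\nu^\eta-p\|_1\le\varepsilon^2+\sqrt3\,\varepsilon$, which suffices.

*The two-point bound.* Expand the square over seeds $\theta$ and $\theta+h$. Let $z,z'$ be the values of $\Phi_{<K}$ at these seeds. Averaging over $\Phi_K$ produces the joint density, at $(y-W(z),y-W(z'))$, of two $\mathcal N(0,\sigma^2I)$ vectors with correlation $\rho_*=(1-\eta^2)\rho_K(h)$.

At standardized arguments $a,a'$, the ratio of this density to the product of its marginals is
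$$(1-\rho_*^2)^{-d/2}\exp\frac{2\rho_*a\cdot a'-\rho_*^2(|a|^2+|a'|^2)}{2(1-\rho_*^2)}.$$
When $|a|^2,|a'|^2\le B$, the ratio is at most $(1-\rho_*)^{-d/2}e^{B\rho_*}$.

Also $g_\sigma(y-W(z))=p(y)M_{K-1}(z,y)$. For fixed $y$, the function $f=M_{K-1}\mathbf 1_{\mathcal A}$ satisfies the hypotheses of Lemma A.3, because
$$\mathbb E[f\mid z_{\le k}]\le M_k\mathbf 1_{\{M_k\le e^{I_k}\}}.$$
The left side of (3) is therefore at most $\int\Psi(h)\,dh$, where
$$\log\Psi=-\tfrac d2\log(1-\rho_*)+3B\rho_1+\tfrac{d_1}2\sum_{k<K}\min\{1,2\rho_k\}\log\frac{V_k}{V_{k+1}}.$$
For $v\in(V_{k+1},V_k]$ we have $\lambda_k\ge\Lambda v^{-\alpha}/2$. Write the sum as an integral against $dv/v$ and substitute $x=\Lambda tv^{-\alpha}/2$. This gives
$$\log\Psi\le-\tfrac d2\log(1-\rho_*)+3B\rho_1+\tfrac{d_2}2\int_{\Lambda t/2}^{\lambda_Kt/2}\min\{1,2q^{2r}e^{-x}\}\frac{dx}x.\tag{4}$$
In particular,
$$\log\Psi\le6Bq^{2r}e^{-\Lambda t/2}\quad\text{when }\Lambda t\ge2.\tag{5}$$

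*Distant seeds, $t>t_0$.* Put $A=6Be^{-\Lambda t_0/2}=d/(8(6r)^r)$. Since $A\le m/8$ and $q^{2r}\le(3r/m)^re^{mq^2/8}$,
$$e^{Aq^{2r}}-1\le Aq^{2r}e^{Aq^2}\le A(3r/d)^re^{mq^2/4}.$$
By (2) and (5), this region contributes at most $1+\sqrt2A(3r/d)^r\le1+\varepsilon^2/2$.

*Intermediate seeds, $2/\Lambda\le t\le t_0$.* By (2) and (5), the contribution is at most $e^{6B}(3t_0)^{m/2}\le e^{-B}$.

*Nearby seeds, $t<2/\Lambda$.* Put $u=\min\{1,\lambda_Kt/2\}$. The integral in (4) is at most $1+\log(2u/(\Lambda t))$, and $1-\rho_*\ge\max\{\eta^2,u/2\}$. Since $d\le d_2\le2d$,
$$\Psi\le e^{6B}\Big(\frac2{\Lambda t}\Big)^{d_2/2}\min\{1,\lambda_Kt/\eta^2\}^{d/2}.$$
Sum over the shells $2^{-i-1}\le\Lambda t/2<2^{-i}$ using (2). The contribution is at most
$$e^{7B}(6/\Lambda)^{m/2}\sum_{i\ge0}2^{-i(m-d_2)/2}\min\Big\{1,\frac{2^{1-i}}{V_K\eta^2}\Big\}^{d/2}.$$
If $m>d$, then $m-d_2\ge1/3$ and the series is at most $10$. If $m=d$, it is at most $C(\ell+\Gamma)$. In both cases it is at most $e^B$. As $6/\Lambda\le3t_0$, the contribution is at most $e^{-B}$.

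Since $2e^{-B}\le\varepsilon^2/2$, the three bounds prove (3). ∎

### A.5 The Lipschitz Bound

Let
$$F(\theta)=W(\Phi_{<K}(\theta))+\sigma\Phi_K(\theta),\qquad D^2=\sum_k\sigma_k^2\lambda_k.$$
Comparison with $\int v^{-\alpha}dv$ gives
$$D^2\le\Lambda\ell\quad(m=d),\qquad D^2\le\frac\Lambda{1-\alpha}\le\frac{3\Lambda m}{m-d}\quad(m>d).\tag{6}$$

Fix $\theta$. By Rademacher's theorem, the map from the noises to $Y$ is almost surely differentiable at $(\Phi_k(\theta))_k$. Its $k$th Jacobian block has norm at most $\sigma_k$. Conditional on these field values, the $m$ columns of $\nabla F(\theta)$ are therefore independent centered Gaussians with a common covariance bounded by $(2D^2/m)I$.

The operator norm of a standard Gaussian $d\times m$ matrix has $L^m$ norm at most $C\sqrt m$. Hence
$$\mathbb E\int\|\nabla F\|_{\rm op}^m\le(CD)^m,\qquad\mathbb E\int\|\nabla F\|_{\rm F}^2\le2dD^2.\tag{7}$$

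**Lemma A.5.** *For any Lipschitz $F:\mathbb T^m\to\mathbb R^d$ there is $G:\mathbb R^m\to\mathbb R^d$ with*
$$\mathrm{TV}(G_\#\gamma_m,F_\#\mathrm{vol})\le\varepsilon,\qquad\mathrm{Lip}(G)\le C\Big(\varepsilon^{-1}\int\|\nabla F\|_{\rm op}^m\Big)^{1/m}.$$

*Proof.* Extend $F$ periodically, and let $\mathcal M$ be the centered maximal function of $\|\nabla F\|_{\rm op}^m$ over Euclidean balls. Integration along rays shows that the average of $|F-F(x)|^m$ over the ball of radius $R$ about $x$ is at most $R^m\mathcal M(x)$.

For $R=|x-x'|$, this ball lies inside the ball of radius $2R$ about $x'$, whose volume is $2^m$ times larger. The triangle inequality in $L^m$ of the smaller ball gives
$$|F(x)-F(x')|\le|x-x'|\big(\mathcal M(x)^{1/m}+4\mathcal M(x')^{1/m}\big).$$
By the weak maximal inequality, $\mathcal M\le5^m\varepsilon^{-1}\int\|\nabla F\|_{\rm op}^m$ outside a fraction $\varepsilon$ of the torus. Restrict $F$ to the remaining set and extend it by Kirszbraun's theorem. Then precompose with the map that applies $2\pi$ times the normal distribution function to each coordinate. This map is $\sqrt{2\pi}$-Lipschitz and sends $\gamma_m$ to the uniform law. ∎

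### A.6 Removing the Auxiliary Noise

Let $\nu=F_\#\mathrm{vol}$.

**The case $m>d$.** For every realization, $\nu^\eta\to\nu$ weakly as $\eta\to0$. Lower semicontinuity, Fatou's lemma and Lemma A.4 give $\mathbb E\,\mathrm{TV}(\nu,p)\le2\varepsilon$.

**The case $m=d$.** Here $\sigma^2\lambda_K=\Lambda$. We smooth the generator in the seed, setting $F_s=e^{s\Delta}F$ and $\nu_s=(F_s)_\#\mathrm{vol}$. Parseval's identity gives
$$\int_0^\infty\Big(s^{-1}\|F-F_s\|_2^2+s\|\nabla^2F_s\|_2^2\Big)\frac{ds}s=\big(2\log2+\tfrac12\big)\|\nabla F\|_2^2.$$
Put $s_0=1/(100\lambda_K)$ and $\beta^2=4d\Lambda\ell/\Gamma$. By (6) and (7), some deterministic $s\in[s_0e^{-\Gamma},s_0]$ satisfies
$$\mathbb E\|F-F_s\|_2^2\le\beta^2s,\qquad\mathbb E\|\nabla^2F_s\|_2^2\le\beta^2/s.$$

Set $\delta=\beta\sqrt s/\varepsilon$ and $\eta=\delta/\sigma$. Then $\eta^2=4d\ell\lambda_Ks/(\Gamma\varepsilon^2)$, so $e^{-\Gamma}\le\eta\le\varepsilon/\sqrt d$. Two translates of $g_\delta$ at distance $x$ have total variation at most $x/(2\delta)$. Therefore
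$$\mathbb E\,\mathrm{TV}(\nu^\eta,\nu*g_\delta)\le\varepsilon/2,\qquad\mathbb E\,\mathrm{TV}(\nu*g_\delta,\nu_s*g_\delta)\le\varepsilon/2.\tag{8}$$
It remains to compare $\nu_s*g_\delta$ with $\nu_s$.

We first show that $J=\nabla F_s(\theta)$ is rarely close to singular. The random-walk frequency $\omega$ of $\Phi_K$ satisfies $\mathbb E|\omega|^2\ge\lambda_K$ and $\mathbb E|\omega|^4\le15\lambda_K^2$. Thus $\mathbb E|\omega|^2e^{-2s|\omega|^2}\ge\lambda_K/2$. Conditional on $\Phi_{<K}$, the entries of $J$ are then independent Gaussians with a common variance of at least $\Lambda/(2d)$.

If the least singular value $s_{\min}(J)$ is at most $x$, some column lies within $\sqrt d\,x$ of the span of the others. A union bound gives
$$\mathbb P(s_{\min}(J)\le x)\le d^{3/2}x\sqrt{2d/\Lambda}.$$
With $\tau=\varepsilon\sqrt\Lambda/d^2$, the cutoff $\chi=\min\{1,(s_{\min}(J)/\tau-1)_+\}$ therefore satisfies $\mathbb E\int(1-\chi)\le3\varepsilon$.

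Let $f$ be smooth with $|f|\le1$, and let $e$ be a unit vector. Integration by parts on the torus gives
$$\Big|\int\chi\,(\partial_ef)(F_s)\Big|=\Big|\int f(F_s)\,\mathrm{div}(\chi J^{-1}e)\Big|\le2\sqrt d\,\tau^{-2}\|\nabla^2F_s\|_2.$$
Here we used $|\partial_i(\chi J^{-1}e)|\le2\tau^{-2}\|\partial_iJ\|_{\rm op}$. Apply this to translates of $f$, integrate along the segment from $0$ to $z$, and average over $z\sim g_\delta$. We obtain
$$\mathrm{TV}(\nu_s*g_\delta,\nu_s)\le\int(1-\chi)+\delta d\,\tau^{-2}\|\nabla^2F_s\|_2.$$
The last term has expectation at most $d\beta^2/(\varepsilon\tau^2)=4d^6\ell/(\Gamma\varepsilon^3)\le\varepsilon$. Together with (8) and Lemma A.4, this yields $\mathbb E\,\mathrm{TV}(\nu_s,p)\le7\varepsilon$. Since heat smoothing is an average of translations, $F_s$ also satisfies (7).

**Conclusion.** In either case, Markov's inequality gives a realization with total variation error at most $21\varepsilon$ and gradient $L^m$ norm at most $CD$. Lemma A.5 gives a generator with error at most $22\varepsilon$ and Lipschitz constant at most $C\varepsilon^{-1/m}D\le Ce^nD$. Now use (6) and $\Lambda\le e^{CB/d}$. ∎

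## B Remaining Proofs

### B.1 Proof of Corollary 3.4

Iterate $x\mapsto T(x+\sigma\xi)$ from a fixed point. For any number of steps, $S\le2\sigma$ and $\ell\le2$. Couple this chain, using the same noises, to a copy started from $\mu$. Their distance tends to zero almost surely. One further noisy step shows that the output law tends to $\mu$ in total variation. Apply Theorem 3.1 with $n+1$ to a sufficiently long run.

Conversely, $-\nabla^2\log(\mu*g_\sigma)\preceq\sigma^{-2}I$. Caffarelli's theorem gives a $\sigma^{-1}$-Lipschitz map from $\mu*g_\sigma$ to $\gamma_d$. Compose it with the generator. ∎

### B.2 Proof of Proposition 3.5

*The example.* Choose distinct unit vectors $v_1,\dots,v_M\in\mathbb R^2$, with $M\ge3$ to be fixed in terms of $L$. Let $\mathcal S$ be the union of their rays. The piecewise linear map
$$f(z)=2^{-1/2}\sum_{i=1}^M\big(z_i-\max_{j\ne i}z_j\big)_+v_i$$
is 1-Lipschitz from $\mathbb R^M$ to $\mathcal S$. For $Z\sim\gamma_M$, shifting the largest coordinate shows that the gap between the top two coordinates satisfies
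$$\mathbb P(\text{gap}>x)=\mathbb Ee^{-x\max_iZ_i-x^2/2}\ge1-x\sqrt{2\log M}-x^2/2.$$
With $R=1/(50\sqrt{\log M})$, this gives $\mathbb P(|f(Z)|\le R)\le1/20$.

Let $d=2b$ and $F(Z)=(f(Z^1),\dots,f(Z^b))$ with independent $Z^j\sim\gamma_M$. The $b$ ray labels are independent and uniform. Fix $w>0$ so that the closed $2w$-neighborhoods of distinct rays are disjoint in $\{|x|\ge R/2\}$.

*The labels survive a perturbation of the seed.* Suppose that $G$ violates the claim. Couple $U\sim\gamma_m$ with $Z$ so that $G(U)=F(Z)$ with probability at least $1/2$. Gaussian concentration gives $\mathbb E\,\mathrm{dist}(G(U),\mathcal S^b)^2\le2L^2$.

Take an independent $U'\sim\gamma_m$. Put $U_\varphi=U\cos\varphi+U'\sin\varphi$ for $0\le\varphi\le\varphi_0:=R/(60L)$, and let $x_j(\varphi)\in\mathbb R^2$ be the $j$th block of $G(U_\varphi)$. Since $\dot U_\varphi$ is a standard Gaussian independent of $U_\varphi$, we have $\sum_j\mathbb E|\dot x_j|^2\le2bL^2$.

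Call block $j$ bad if one of the following holds:

- $|f(Z^j)|\le R$;
- the path $x_j$ has length greater than $R/2$;
- the path travels more than $w$ outside the $w$-neighborhood of $\mathcal S$.

By the Markov and Cauchy–Schwarz inequalities, the expected fractions of these blocks are at most $1/20$, $1/20$ and $O_{L,M}(b^{-1/2})$. For large $b$ their sum is at most $1/8$. So with probability at least $1/4$, we have $G(U)=F(Z)$ and at least half the blocks are good. In a good block the path stays in the neighborhood of its initial ray. On this event, the nearest rays to the blocks of $G(U_{\varphi_0})$ recover at least half the labels.

*Counting.* For a seed independent of $Z$, such a recovery has probability at most $2^bM^{-b/2}$. Given $(U,Z)$, the density of $U_{\varphi_0}$ relative to $\gamma_m$ is at most $(e^4/\sin\varphi_0)^m$ on $\{|u|^2\le8m\}$. This set contains $U_{\varphi_0}$ with unconditional probability at least $7/8$. Therefore
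$$\tfrac18\le(e^4/\sin\varphi_0)^m\,2^bM^{-b/2}.$$
Since $m\le2Lb$, we get $\sqrt M\le16(CL\sqrt{\log M})^{2L}$. This is false for large $M$. ∎

### B.3 Proof of Theorem 4.1

Rescale so that $C_P=1$, and let $p_s=\mu*\mathcal N(0,sI)$. Klartag & Putterman (2021, Theorem 1.2, rescaled) prove that for every log-concave $\mu$ and every $s>0$, some 1-Lipschitz map $T_s$ pushes $p_s$ to $\mu$.

*A consistency function that contracts on average.* Put $H=10^4$. Solve the probability flow $\dot x_s=-\frac12\nabla\log p_s(x_s)$ from $s=H$ down to $s=1$, with $x_H\sim p_H$. Then $x_s\sim p_s$, and the Jacobian satisfies
$$\dot J_s=\tfrac12A_sJ_s,\qquad A_s=I/s-\Sigma_s/s^2,\qquad J_H=I.$$
Here $\Sigma_s$ is the posterior covariance of the clean sample at the observation $x_s$. Log-concavity of $p_s$ gives $0\preceq\Sigma_s\preceq sI$, so the flow is 1-Lipschitz as $s$ decreases.

For a unit vector $e$, we have $\mathbb E|\Sigma_se|^2\le s\,\mathrm{Var}_\mu(e\cdot x)\le s$. The vector $v_s=J_se-\sqrt{s/H}\,e$ vanishes at $s=H$ and solves
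$$\dot v_s=\tfrac12A_sv_s-\sqrt{s/H}\,\Sigma_se/(2s^2).$$
Duhamel's formula gives $\|J_1e\|_{L^2}\le H^{-1/2}(1+\frac12\log H)\le1/10$.

Let $T$ be this flow followed by $T_1$. Then $T$ is 1-Lipschitz, $T_\#p_H=\mu$, and
$$\|\nabla T\,e\|_{L^2(p_H)}\le|e|/10\quad\text{for all }e\in\mathbb R^d.\tag{9}$$

*Iterating it.* Let $X_{k+1}=T(X_k+\sqrt H\xi_{k+1})$ and
$$Q_k(x)=\mathbb E\big[(\partial X_k/\partial X_0)^\top(\partial X_k/\partial X_0)\mid X_0=x\big].$$
The derivatives exist almost surely, because each argument of $T$ has a density. We have $Q_0=I$ and
$$Q_{k+1}(x)=\mathbb ER_k(x+\sqrt H\xi),\qquad R_k=\nabla T^\top(Q_k\circ T)\nabla T.$$
Using Frobenius norms, let $\bar Q_k=\int Q_k\,d\mu$, $a_k=\|\bar Q_k\|$ and $b_k=\|Q_k-\bar Q_k\|_{L^2(\mu)}$.

For any matrix $M$, inequality (9) gives $\mathbb E\langle\nabla T\,M,\bar Q_k\nabla T\rangle\le a_k\|M\|/10$. Hence
$$a_{k+1}\le a_k/10+b_k.$$
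For bounded scalar $f$, Gaussian integration by parts gives $|\nabla\mathbb Ef(x+\sqrt H\xi)|^2\le H^{-1}\mathbb Ef(x+\sqrt H\xi)^2$. Apply this and the Poincaré inequality to each entry:
$$b_{k+1}\le\|R_k\|_{L^2(p_H)}/100\le(a_k+b_k)/100.$$
Thus $a_k+10b_k\le5^{-k}\sqrt d$, and so $\mathrm{tr}\,\bar Q_k\le5^{-k}d$.

Run two chains with the same noises from independent samples of $\mu$. The Poincaré inequality in the starting point gives $\mathbb E|X_K-X'_K|^2\le2d\,5^{-K}$. So for some fixed starting point, the law of $X_K$ is within $\sqrt{2d}\,5^{-K/2}$ of $\mu$ in Wasserstein distance $W_2$.

*Collapsing it.* Take $K=\lceil2(n+1)\log(2d)\rceil$. Add one last noise of variance $KH$, and apply $T_{KH}$. The output is within total variation $\sqrt d\,5^{-K/2}\le(2d)^{-n-1}$ of $\mu$. This sampler has $S^2=2KH$ and $\ell=1+\log2$. Theorem 3.1, with $m=d$ and exponent $n+1$, gives the upper bound.

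*Optimality.* Let $\mu$ have density $2^{-d}e^{-\|x\|_1}$, for which $C_P=4$. Suppose that $G$ is $L$-Lipschitz and $\mathrm{TV}(G_\#\gamma_m,\mu)\le1/2$. A 1-Lipschitz function has variance at most $4$ under $\mu$ and at most $L^2$ under $G_\#\gamma_m$. By Chebyshev's inequality, its two means differ by at most $3(L+2)$.

Apply this to each coordinate and to the maximum coordinate. We have $\mathbb E_\mu\max_ix_i\ge\log d-C$, while Gaussian concentration gives $\mathbb E\max_i(G_i-\mathbb EG_i)\le L\sqrt{2\log d}$. Hence
$$\log d-C\le6(L+2)+L\sqrt{2\log d},$$
so $L\ge(2^{-1/2}-o(1))\sqrt{\log d}$. ∎

### B.4 Proof of Corollary 4.2

For small $h$, the Euler map $x\mapsto x+hb(x)$ is $\sqrt{1-\kappa h}$-Lipschitz. The Euler scheme is thus a sampler with
$$S^2\le2h\sum_{j\ge0}(1-\kappa h)^j=2/\kappa.$$
At any fixed time, its law converges in total variation to that of the diffusion as $h\to0$, by Girsanov's theorem. The dissipative diffusion converges in total variation to its invariant law. Choose a large time, then a small $h$, and apply Theorem 3.1 with $m=2d$ and exponent $n+1$. ∎
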